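# Non-Convex P-norm Regularization with Attractive Coupling in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study global minimization of a quadratic energy with an $L_p$ penalty, $0<p<1$, when the variables are coupled. We assume that the coupling is attractive: the off-diagonal entries of the quadratic are non-positive, as they are for smoothing on any graph. We give a deterministic algorithm that minimizes the energy over a box, to within $\varepsilon$ in value, in time polynomial in the input size and $\log(1/\varepsilon)$. The earlier guarantees known to us are polynomial in $1/\varepsilon$. The algorithm applies to efficiently computable separable penalties whose second derivative is piecewise concave. For rational piecewise quadratic penalties, including SCAD and MCP, it yields an exact minimizer. In particular, box-constrained submodular quadratic programming is solvable in polynomial time. In contrast, the problem becomes strongly NP-hard when the $L_p$ penalty is replaced by an $L_p$ ball constraint.

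## 1. Introduction

Many estimation problems in vision combine two priors. The unknown is sparse, and it varies slowly over a graph of pixels, voxels or time steps. Heavy-tailed models of the first property lead to the non-convex $L_p$ norm, $0<p<1$. A Gaussian Markov random field for the second leads to the energy

$$\frac12\|\mathbf x-\mathbf v\|_2^2+\frac12\sum_{ij\in E}\omega_{ij}(x_i-x_j)^2,\qquad \omega_{ij}\ge 0. \tag{1}$$

Up to a constant, this is a quadratic $q(\mathbf x)=\frac12\mathbf x^TQ\mathbf x-\mathbf b^T\mathbf x$ with

$$Q_{ij}\le 0\quad\text{for all } i\ne j. \tag{2}$$

We call a symmetric matrix satisfying (2) *attractive*. The condition says that $q$ is submodular. The sparsity prior can be imposed in two ways:

1. the projection formulation, $\min q(\mathbf x)$ subject to $\|\mathbf x\|_p^p\le z$, and
2. the penalty formulation, $\min q(\mathbf x)+\theta\|\mathbf x\|_p^p$.

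Das Gupta and Kumar [9] studied the uncoupled case $Q=I$. They observed that the penalty formulation skips whole ranges of $z$, and argued that projection is the more general problem. For coupled problems they suggested iterative schemes, which give up global optimality. Later work treats the uncoupled projection [24, 25], the scalar penalty problem [20], and the relation between the two solution paths [26]. For arbitrary $Q$, the penalty formulation is strongly NP-hard [7, 8].

We show that for attractive coupling the two formulations fall on opposite sides of the boundary of tractability.

- **The penalty formulation is polynomial.** Over any box, it can be solved to within $\varepsilon$ in value, in time polynomial in the input size and $\log(1/\varepsilon)$ (Theorem 2.1). The matrix $Q$ may be indefinite and $\mathbf b$ may have mixed signs. The same holds for efficiently computable separable penalties with piecewise concave second derivative. For the $L_p$ penalty with positive definite $Q$, as in (1), no box is needed.
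- **Piecewise quadratic penalties are solved exactly** when they are rational and lower semicontinuous (Theorem 3.2). This covers SCAD [10], MCP [27], and minimization of any rational submodular quadratic over a box.
- **The projection formulation is strongly NP-hard** for every fixed rational $p\in(0,1)$, even when $Q$ is attractive and close to the identity (Theorem 4.1).

The closest earlier results are of three kinds. First, discretizing each variable and applying graph cuts [15, 16] or submodular minimization [3, 4] handles general separable terms. The number of labels then grows polynomially in $1/\varepsilon$, and hence exponentially in the number of digits requested.

Second, for the $L_0$ penalty and a convex attractive quadratic, polynomial algorithms were given by Atamtürk and Gómez [2] and extended by Han, Gómez and Pang [14]. They rely on the problem being convex once the discrete choices are fixed. Gómez, He and Pang [12] compute stationary points for certain folded concave penalties under related sign conditions.

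Third, for a submodular quadratic on a box, a semidefinite relaxation is exact when the linear term also has the favourable sign [18]. Burer, Natarajan and Willemsen [6] give a relaxation for an arbitrary linear term and prove it exact for $n\le3$.

We are not aware of an earlier algorithm polynomial in $\log(1/\varepsilon)$ for general attractive $Q$ with the $L_p$, SCAD or MCP penalty, or for the general box-constrained submodular quadratic.

### 1.1. Coupling and combinatorial explosion

In [9], a search through the KKT system branches at three stages: the choice of zero coordinates (CSC), the choice of a root for each remaining equation (ESE), and a final scalar equation for the multiplier (RSE). For $Q=I$, sorting the data controls the first two. The penalty formulation has no RSE stage. With coupling, however, sorting is no longer available, and ESE becomes a system of nonlinear equations.

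Submodularity is the natural replacement for sorting, but it cannot be used directly. The least energy among vectors supported in a set $S$ is a submodular function of $S$. Its value on the full set is the answer we are looking for, so we cannot evaluate it.

We resolve this by scaling. We cut each coordinate axis into polynomially many cells, which shrink geometrically towards the singular points of the penalty. If a product of cells contains a point within a small multiple of $\mu$ of the optimum, then a convex program finds its least energy with error much smaller than $\mu$. This settles ESE for such products. Submodular minimization with these values then discards products of cells, until all survivors are twice as close to optimal. This settles CSC at the current scale and allows us to halve $\mu$. The cells are never refined.

The ingredients have precedents. Second-order conditions scaled by the distance to the boundary appear in [5]. Ahmadi and Zhang [1] use the convexity of the region where a cubic polynomial has positive semidefinite Hessian. The lattice facts go back to Topkis [21, 22]. Iwata, Fleischer and Fujishige [17] accumulate implications between variables during scaling. Our contribution is the scheme in which near-optimality makes evaluation possible and evaluation improves near-optimality.

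## 2. Norm regularization for attractive coupling

We consider the problem

$$f^*=\min_{\mathbf x\in X}f(\mathbf x),\qquad f(\mathbf x)=\frac12\mathbf x^TQ\mathbf x-\mathbf b^T\mathbf x+\sum_{i=1}^n\phi_i(x_i), \tag{3}$$

where $X=\prod_i[l_i,u_i]$ and $Q,\mathbf b,l_i,u_i$ are rational. Each $\phi_i$ comes with a finite list of rational *breakpoints*, which includes $l_i$ and $u_i$. The open intervals between consecutive breakpoints are its *pieces*. Polynomial time always refers to the bit size of the input, including that of any requested accuracy.

The penalties are *admissible* if the following conditions hold.

- **(A1)** On each piece, $\phi_i$ is $C^3$ and $\phi_i''$ is concave.
- **(A2)** Given a rational $\delta>0$, one can compute in polynomial time a rational $r>0$ such that $\phi_i(a)\le\phi_i(t)+\delta$ whenever $a$ is a breakpoint and $|t-a|\le r$.
- **(A3)** At rational points, $\phi_i$ can be evaluated to any accuracy in polynomial time, and so can its first three derivatives inside the pieces. A bound on $|\phi_i|$ can be computed in polynomial time. Given $r>0$, so can a bound on these derivatives at distance at least $r$ from the breakpoints.

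Condition (A2) is an effective form of lower semicontinuity, so the minimum in (3) exists. The structural condition is (A1). The penalty $\theta|t|^p$, with rational $\theta\ge0$ and $p\in(0,1)$, is admissible with a breakpoint at $0$. Indeed, its second derivative $-\theta p(1-p)|t|^{p-2}$ is concave on each side of $0$.

**Theorem 2.1.** *Let $Q$ be attractive and let the penalties be admissible. Given a rational $\varepsilon>0$, a deterministic polynomial-time algorithm returns a rational $\mathbf x\in X$ with $f(\mathbf x)\le f^*+\varepsilon$.*

We begin by constructing the cells. By (A2) and the Lipschitz continuity of $q$ on $X$, we can compute $r>0$ with the following property: moving every coordinate that is within $r$ of a breakpoint to that breakpoint increases $f$ by at most $\varepsilon/4$. We also take $r$ smaller than one third of the length of every piece.

Each breakpoint is a cell consisting of one point. For a piece $(a,a')$, cut $[a+r,a'-r]$ at its midpoint, at the points $a+2^jr$ to the left of the midpoint, and at the points $a'-2^jr$ to its right. Divide each resulting interval into $20n^2$ equal closed intervals. These are the remaining cells.

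For such a cell $J$, let $\rho_J$ be half the distance from $J$ to $\{a,a'\}$. Before the last division, each interval was no longer than its distance to $\{a,a'\}$. Hence

$$|J|\le\frac{\rho_J}{10n^2}. \tag{4}$$

A piece contains $O(n^2\log((a'-a)/r))$ cells, so their total number is polynomial.

Number the cells of coordinate $i$ from left to right by $0,\dots,m_i$, and put $m=\sum_i m_i$. A *box* is a vector $c\in\prod_i\{0,\dots,m_i\}$, and $X_c$ is the corresponding product of cells. Boxes form a lattice under the coordinatewise maximum $\vee$ and minimum $\wedge$.

A coordinate is *free* in $c$ if its cell $J$ is not a point. We then write $\alpha_i$ for the left end of $J$ and put $\rho_i=\rho_J$. Derivatives on $X_c$ are taken in the free coordinates, and $D=\operatorname{diag}(\rho_i^{-2})$. For $\mu\ge0$ define

$$f_{\mu,c}(\mathbf x)=f(\mathbf x)+\mu\sum_{i\text{ free}}\Big(\frac{x_i-\alpha_i}{\rho_i}\Big)^2,\qquad G_\mu(c)=\min_{\mathbf x\in X_c}f_{\mu,c}(\mathbf x). \tag{5}$$

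Fix a box $c^*$ minimizing $G_0$. The choice of $r$ and inequality (4) give

$$G_0(c^*)\le f^*+\frac\varepsilon4,\qquad G_0\le G_\mu\le G_0+\sigma,\quad\text{where }\ \sigma=\frac{\mu}{100n^3}. \tag{6}$$

The added term in (5) is thus much smaller than $\mu$. Our first proposition shows that it nevertheless removes all negative curvature at points within $\mu$ of optimal.

**Proposition 2.2.** *If $\mathbf x\in X_c$ and $f(\mathbf x)\le f^*+\Delta$, then $\nabla^2f(\mathbf x)+2\Delta D\succeq0$.*

**Proof:** Take $\mathbf w\ne0$ supported on the free coordinates, scaled so that $\max_i|w_i|/\rho_i=1$. Then $\mathbf w^TD\mathbf w\ge1$. For $|s|\le1$, each free coordinate of $\mathbf x+s\mathbf w$ stays in its piece. By (A1), the function $F(s)=f(\mathbf x+s\mathbf w)$ has a concave second derivative, so $F''(s)+F''(-s)\le2F''(0)$. Since $F(\pm1)\ge f^*$,

$$-2\Delta\le F(1)+F(-1)-2F(0)=\int_0^1(1-s)\big(F''(s)+F''(-s)\big)\,ds\le F''(0).$$

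Therefore $\mathbf w^T\nabla^2f(\mathbf x)\mathbf w\ge-2\Delta\,\mathbf w^TD\mathbf w$. □

The function $f_{\mu,c}$ need not be convex on all of $X_c$. However, by (A1), the region where its Hessian is positive semidefinite is convex. This region plays the role of the right root of the scalar equation in [9].

**Proposition 2.3.** *Let $\mu,\eta>0$ be rational, and suppose that $G_\mu(c)\le f^*+\mu/2$. A rational $\mathbf y\in X_c$ with $f_{\mu,c}(\mathbf y)\le G_\mu(c)+\eta$ can be found in deterministic polynomial time.*

**Proof:** We may assume that some coordinate is free. Put $M=\nabla^2f_{\mu,c}=\nabla^2f+2\mu D$. By (A1), the function $\mathbf x\mapsto\mathbf w^TM(\mathbf x)\mathbf w$ is concave on $X_c$ for every $\mathbf w$.

A minimizer $\mathbf x^\circ$ of $f_{\mu,c}$ on $X_c$ satisfies $f(\mathbf x^\circ)\le f^*+\mu/2$. Prop. 2.2 gives $M(\mathbf x^\circ)\succeq\mu D\succeq4\delta I$, where $\delta=\frac14\mu\min_i\rho_i^{-2}$. By (A3), both $M$ and $f_{\mu,c}$ have computable Lipschitz constants on $X_c$. Hence $X_c$ contains a ball $Z$ in the free coordinates, with unknown centre and a known radius of polynomial bit size, on which

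$$M\succeq3\delta I\qquad\text{and}\qquad f_{\mu,c}\le G_\mu(c)+\eta/4.$$

We run the central-cut ellipsoid method [13, Sec. 3.2], starting from a ball containing $X_c$. It works with numbers of polynomial size, and after polynomially many cuts its ellipsoid has smaller volume than $Z$.

Let $\mathbf y$ be the current centre. If $\mathbf y\notin X_c$, we cut using a violated bound. Otherwise we compute a rational symmetric $\tilde M$ with $\|\tilde M-M(\mathbf y)\|\le\delta/2$, and test $\tilde M\succeq\delta I$ by Gaussian elimination.

*If the test fails,* it supplies a rational $\mathbf w$ with $\|\mathbf w\|_\infty=1$ and $\mathbf w^T\tilde M\mathbf w<\delta\|\mathbf w\|_2^2$. The concave function $h(\mathbf x)=\mathbf w^TM(\mathbf x)\mathbf w$ is at most $\frac32\delta\|\mathbf w\|_2^2$ at $\mathbf y$, and at least $3\delta\|\mathbf w\|_2^2$ on $Z$. Thus

$$-\nabla h(\mathbf y)^T(\mathbf x-\mathbf y)\le-\delta\qquad\text{for all }\mathbf x\in Z. \tag{7}$$

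We cut with $-\nabla h(\mathbf y)$.

*If the test succeeds,* then $M(\mathbf y)\succeq0$. We record $\mathbf y$ and cut with $\nabla f_{\mu,c}(\mathbf y)$. For $\mathbf x\in Z$, concavity gives $M\succeq0$ on the segment from $\mathbf y$ to $\mathbf x$, so $f_{\mu,c}$ is convex on that segment. Unless $f_{\mu,c}(\mathbf y)\le G_\mu(c)+\eta/2$, it follows that

$$\nabla f_{\mu,c}(\mathbf y)^T(\mathbf x-\mathbf y)\le f_{\mu,c}(\mathbf x)-f_{\mu,c}(\mathbf y)\le-\eta/4\qquad\text{for all }\mathbf x\in Z. \tag{8}$$

We use rational approximations of the gradients, accurate enough that the left sides of (7) and (8) remain negative. We stop early if the computed vector is zero.

As long as no recorded point has value at most $G_\mu(c)+\eta/2$, every cut vector is non-zero and every cut retains $Z$. By the volume bound, such a point must be recorded. We evaluate all recorded points to within $\eta/4$ and return the best. □

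So far we have not used the sign condition (2). It enters when different boxes are compared. A function $g$ on a sublattice is *submodular* if $g(c\vee c')+g(c\wedge c')\le g(c)+g(c')$ for all members $c,c'$.

**Proposition 2.4.** *Let $\mu>0$ be rational, and let $\mathcal L$ be a sublattice of boxes on which $G_\mu\le f^*+\mu/2$. There is a rational-valued submodular function $g$ on $\mathcal L$, computable in polynomial time, such that*

$$G_0-\sigma\le g\le G_0+2\sigma. \tag{9}$$

**Proof:** We first show that $G_\mu$ is submodular. Let $\mathbf x,\mathbf x'$ attain $G_\mu(c),G_\mu(c')$. If $c_i<c_i'$, then $x_i\le x_i'$. Hence $\mathbf x\vee\mathbf x'\in X_{c\vee c'}$ and $\mathbf x\wedge\mathbf x'\in X_{c\wedge c'}$. In each coordinate, passing to the maximum and minimum only permutes the two pairs (cell, point). The sum of all separable terms in (5) is therefore unchanged. For $i\ne j$,

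$$(x_i\vee x_i')(x_j\vee x_j')+(x_i\wedge x_i')(x_j\wedge x_j')\ge x_ix_j+x_i'x_j'.$$

Multiplying by $Q_{ij}\le0$ and summing proves the claim.

We now remove the effect of numerical error. Put $\eta=\sigma/(m^2+1)$. Prop. 2.3 and (A3) give a deterministically computed rational function $\tilde G$ on $\mathcal L$ with $|\tilde G-G_\mu|\le\eta/2$. Write $|c|=\sum_ic_i$ and define

$$g(c)=\tilde G(c)-\eta|c|^2.$$

For comparable $c,c'$, the submodular inequality is an equality. For incomparable $c,c'$,

$$|c\vee c'|^2+|c\wedge c'|^2-|c|^2-|c'|^2=2\big(|c|-|c\wedge c'|\big)\big(|c'|-|c\wedge c'|\big)\ge2.$$

This offsets the total error, at most $2\eta$, in the four values of $\tilde G$. So $g$ is submodular. Finally, $|g-G_\mu|\le\sigma$, and (9) follows from (6). □

The nearly optimal boxes need not form a lattice. The next proposition encloses them in one that has a short description and whose members are all nearly optimal.

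A *pattern* is a tuple $(i,s,j,t)$ with $0\le s\le m_i$ and $0\le t\le m_j$, where $i=j$ is allowed. A box $c$ *matches* it if $c_i\ge s$ and $c_j\le t$. There are $(m+n)^2$ patterns.

**Proposition 2.5.** *Let $g$ be submodular on a sublattice $\mathcal L$, with minimum $g_0$, and let $\beta\ge0$. Call $c\in\mathcal L$ good if $g(c)\le g_0+\beta$. Mark each pattern that no good box matches, and let $\mathcal L'$ consist of the members of $\mathcal L$ that match no marked pattern. Then $\mathcal L'$ is a sublattice, it contains every good box, and $g\le g_0+n^2\beta$ on $\mathcal L'$.*

**Proof:** If $c\vee c'$ or $c\wedge c'$ matches a pattern, then so does one of $c,c'$. Hence $\mathcal L'$ is a sublattice. It contains the good boxes by definition.

Let $c\in\mathcal L'$. For every $i,j$, the pattern $(i,c_i,j,c_j)$ is unmarked. There is therefore a good box $c^{ij}$ with $c^{ij}_i\ge c_i$ and $c^{ij}_j\le c_j$. The box $\bigwedge_jc^{ij}$ is at most $c$ in every coordinate, and equals $c$ in coordinate $i$. Thus

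$$c=\bigvee_{i=1}^n\ \bigwedge_{j=1}^n c^{ij}. \tag{10}$$

The function $g-g_0$ is non-negative and submodular on $\mathcal L$. Its value at a maximum or minimum of two members is therefore at most the sum of its values at those members. Applying this to (10) gives $g(c)-g_0\le n^2\beta$. □

The loss $n^2$ does not depend on the number of cells. This is why the single resolution (4) suffices at every scale.

### 2.1. Algorithm

We store a sublattice as a list of forbidden patterns. Identify a box $c$ with the set $\{(i,s):1\le s\le c_i\}$. The possible sets are described by the implications $(i,s+1)\Rightarrow(i,s)$. Forbidding $(i,s,j,t)$ adds the implication $(i,s)\Rightarrow(j,t+1)$, where $(i,0)$ is read as true and $(j,m_j+1)$ as false. Requiring a pattern forces at most one element in and at most one element out.

We use the following standard result [13; 19, Sec. 6]. Suppose that a family of subsets of an $m$-element set is described by implications and forced elements. Emptiness can be tested, and the least member found, in polynomial time. A rational submodular function on the family can be minimized in polynomial time, using a value oracle only on members of the family.

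Let $U$ be a bound on $|f|$ over $X$, computed using (A3).

**Algorithm 1** Global minimization with attractive coupling

```
REQUIRE attractive Q, b, admissible penalties on X, ε > 0
construct the cells
μ ← 2^T ε for the least integer T ≥ 0 with 2^T ε ≥ 16U
L ← all boxes                        /* no forbidden pattern */
while μ > ε do
    σ ← μ / (100 n^3)
    let g be as in Prop. 2.4         /* ESE, evaluated on demand */
    g0 ← minimum of g on L           /* CSC */
    for every pattern do
        minimize g over the members of L that match it
        if there are none, or the minimum exceeds g0 + 3σ then
            mark the pattern
        end if
    end for
    add all marked patterns to the forbidden list of L
    μ ← μ / 2
end while
c ← least member of L
return the point of Prop. 2.3 for c, with μ = ε and η = ε/2
```

**Proof of Theorem 2.1:** Throughout the algorithm $\mu\ge\varepsilon$. We show that, each time the loop condition is tested,

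$$c^*\in\mathcal L\qquad\text{and}\qquad G_0(c)\le G_0(c^*)+\mu/8\quad\text{for all }c\in\mathcal L. \tag{11}$$

Initially this holds because $2U\le\mu/8$. Whenever it holds, (6) gives

$$G_\mu(c)\le f^*+\frac\varepsilon4+\frac\mu8+\sigma\le f^*+\frac\mu2\qquad\text{for all }c\in\mathcal L. \tag{12}$$

Prop. 2.4 therefore applies, and every evaluation requested in the loop can be carried out.

By (9) and the definition of $c^*$,

$$G_0(c^*)-\sigma\le g_0\le g(c^*)\le G_0(c^*)+2\sigma.$$

Thus $c^*$ is good for $\beta=3\sigma$, and it survives the update. By Prop. 2.5, every surviving box satisfies

$$G_0(c)\le g(c)+\sigma\le g_0+(3n^2+1)\sigma\le G_0(c^*)+6n^2\sigma\le G_0(c^*)+\frac\mu{16}.$$

This is (11) with $\mu/2$ in place of $\mu$.

At termination $\mu=\varepsilon$. By (12) and Prop. 2.3, the returned point satisfies

$$f(\mathbf y)\le f_{\mu,c}(\mathbf y)\le G_\mu(c)+\varepsilon/2\le f^*+\varepsilon.$$

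There are $T=O(\log(2+U/\varepsilon))$ iterations. Each makes at most $(m+n)^2+1$ calls to submodular minimization, with a polynomial-time value oracle. The forbidden list never has more than $(m+n)^2$ entries. The total time is polynomial. □

## 3. Sparse coding and other priors

The theorem applies to sparse coding problems

$$\min_{\mathbf x\in\mathbb R^n}\ \frac12\|\mathbf y-A\mathbf x\|_2^2+\theta\|\mathbf x\|_p^p \tag{13}$$

through the Gram matrix $Q=A^TA$. Call $Q$ *balanced* if $SQS$ is attractive for some diagonal matrix $S$ of signs. Such an $S$, if it exists, is found by propagating signs along a spanning forest of the graph of $Q$. Every symmetric matrix whose graph is a forest is balanced.

**Corollary 3.1.** *Let $Q$ be positive definite and balanced, and let $Q,\mathbf b$, $\theta\ge0$ and $p\in(0,1)$ be rational. Then $q(\mathbf x)+\theta\|\mathbf x\|_p^p$ can be minimized over $\mathbb R^n$, to within $\varepsilon$ in value, in polynomial time. This includes (1) with an $L_p$ penalty on any graph, and (13) when $A^TA$ is non-singular and balanced.*

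**Proof:** Changing signs preserves the penalty, so we may assume that $Q$ is attractive. Comparison with $\mathbf x=0$ shows that a minimizer satisfies $\frac12\mathbf x^TQ\mathbf x\le\mathbf b^T\mathbf x$. Hence $\|\mathbf x\|_2\le2\|\mathbf b\|_1\operatorname{tr}(Q^{-1})$. This bound has polynomial bit size, and we apply Theorem 2.1 on the resulting box. □

Many other sparsity priors are admissible. For rational $a>0$, the functions

$$\log(1+|t|/a),\qquad 1-e^{-|t|/a},\qquad \frac{|t|}{a+|t|}$$

have second derivatives on $t>0$ equal to $-(a+t)^{-2}$, $-a^{-2}e^{-t/a}$ and $-2a(a+t)^{-3}$. All three are concave. Lower semicontinuous rational piecewise quadratics are also admissible.

Admissibility is preserved by sums, non-negative rational multiples and rational translations. Theorem 2.1 therefore also covers robust data terms such as $|x_i-v_i|^p$ or a truncated quadratic, combined with smoothing and a sparsity prior.

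The proof uses $q$ only through submodularity, computability, and concavity of $\mathbf x\mapsto\mathbf w^T\nabla^2q(\mathbf x)\mathbf w$. It applies unchanged to a rational cubic polynomial whose mixed second derivatives are non-positive on $X$.

For piecewise quadratics, the logarithmic dependence on $\varepsilon$ gives exact solutions. The bound on denominators used below is the one that places quadratic programming in NP [23].

**Theorem 3.2.** *Let $Q$ be attractive. Suppose that each $\phi_i$ is lower semicontinuous, has rational values at its breakpoints, and is a given rational polynomial of degree at most two on each piece. Then an exact minimizer of (3) can be computed in polynomial time.*

**Proof:** A *face* assigns a breakpoint or a piece to each coordinate. On a face, $f$ agrees with a rational quadratic $P$ in the coordinates that were assigned pieces. Call a point *terminal* if, on its face, $P$ has positive definite Hessian and the point minimizes $P$. A point with all coordinates at breakpoints is also terminal.

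A terminal point solves a non-singular linear system formed from the input. By Cramer's rule, we can compute an integer $N$ of polynomial bit size such that the value of every terminal point is a rational with denominator at most $N$.

From a non-terminal point $\mathbf x$, make the following move.

- If $\nabla^2P$ is not positive definite, compute a rational $\mathbf w\ne0$ with $\mathbf w^T\nabla^2P\,\mathbf w\le0$. Choose its sign so that $\nabla P(\mathbf x)^T\mathbf w\le0$. Move along $\mathbf w$ until another coordinate reaches a breakpoint.
- Otherwise, move towards the minimizer $\hat{\mathbf x}$ of $P$. Stop at $\hat{\mathbf x}$, or when another coordinate first reaches a breakpoint.

The quadratic $P$ does not increase during the move, and lower semicontinuity gives $f\le P$ at its end. Each move fixes another coordinate or ends at a terminal point. After at most $n$ moves, we reach a terminal point of no greater value.

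These moves keep rational points of polynomial size. If coordinate $i$ reaches the breakpoint $a$, the new point is

$$\mathbf x+\frac{a-x_i}{w_i}\,\mathbf w\qquad\text{or}\qquad\hat{\mathbf x}+\frac{a-\hat x_i}{x_i-\hat x_i}\,(\mathbf x-\hat{\mathbf x}).$$

Here $\pm\mathbf w$ and $\hat{\mathbf x}$ depend only on the input and the face. In the second expression, the common denominator of $\mathbf x-\hat{\mathbf x}$ cancels. Each move therefore adds only polynomially many bits to a common denominator of the point.

Starting the moves at a minimizer shows that $f^*$ is the value of a terminal point. Now start them at the output of Theorem 2.1 with $\varepsilon=1/(2N^2)$. The resulting value differs from $f^*$ by less than $N^{-2}$, and both numbers have denominator at most $N$. They are equal. □

Taking every $\phi_i=0$ gives a polynomial-time algorithm for

$$\min\Big\{\tfrac12\mathbf x^TQ\mathbf x-\mathbf b^T\mathbf x:\ \mathbf x\in[0,1]^n\Big\}$$

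whenever $Q$ is attractive, with no condition on its diagonal or on $\mathbf b$. SCAD and MCP with rational parameters satisfy the hypotheses as well. For positive definite $Q$, the bound in Corollary 3.1 removes the box for these two penalties.

## 4. Comparison with the projection formulation

A point that is $\varepsilon$-optimal for the penalty formulation is also $\varepsilon$-optimal for the projection formulation at its own radius $z=\|\mathbf x\|_p^p$. We now show that a prescribed radius is much harder. The same construction shows that the sign condition in Theorem 2.1 cannot be dropped, even near the identity. The latter is a restricted form of the hardness results in [7, 8].

**Theorem 4.1.** *Fix a rational $p\in(0,1)$. Let $W$ range over adjacency matrices of graphs on $n$ vertices, and put $\gamma=1/(16n^3)$. It is NP-hard to compute, within additive error $1/(50n^3)$, the optimal value of*

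*(a) the projection formulation with the attractive matrix $Q=I-\gamma W$;*

*(b) the penalty formulation with $Q=I+\gamma W$.*

*Both matrices are positive definite, and all numerical data can be taken to have polynomially bounded numerators and denominators.*

**Proof:** Positive definiteness follows from $\|W\|\le n$. Put

$$\theta=\frac1{2(1-p)},\qquad \nu=\theta+\frac12,\qquad \psi(t)=\frac{t^2}2-\nu t+\theta|t|^p.$$

Then $\psi(0)=\psi(1)=0$. We claim that

$$\psi(t)\ge\tfrac18\operatorname{dist}(t,\{0,1\})^2. \tag{14}$$

For $t\le0$, we have $\psi(t)\ge t^2/2$. For $t>0$, the function $\chi(t)=\psi(t)/t$ satisfies $\chi(1)=\chi'(1)=0$ and

$$\chi''(t)=\tfrac{2-p}2\,t^{p-3}\ge\tfrac12\min(1,t^{-3}).$$

Integrating twice gives $\psi(t)\ge t(1-t)^2/4$ on $[0,1]$ and $\psi(t)\ge(t-1)^2/4$ on $[1,\infty)$. These bounds imply (14).

For any $\mathbf x$, write $\mathbf x=\mathbf y+\mathbf d$, where $\mathbf y$ is a nearest vector in $\{0,1\}^n$. Let $|\mathbf y|$ be its number of ones and $E(\mathbf y)=\frac12\mathbf y^TW\mathbf y$ the number of edges they span. Define

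$$R=\tfrac1{16}\|\mathbf d\|_2\big(\|\mathbf d\|_2-n^{-3/2}\big)\ge-\gamma/4.$$

If $\|\mathbf a\|_2\le n^{3/2}$, then (14) and $\|W\|\le n$ give

$$\sum_i\psi(x_i)-\gamma|\mathbf a^T\mathbf d|-\frac\gamma2|\mathbf d^TW\mathbf d|\ \ge\ \frac1{16}\|\mathbf d\|_2^2-\gamma n^{3/2}\|\mathbf d\|_2=R. \tag{15}$$

*(a)* We reduce from the question of whether the graph has a clique of size $k$, where $2\le k\le n$ [11]. Take $\mathbf b=\nu\mathbf 1$ and $z=k$. The indicator of a $k$-clique is feasible and has value $-\theta k-\gamma\binom k2$.

For any feasible $\mathbf x$, inequality (15) with $\mathbf a=W\mathbf y$ gives

$$q(\mathbf x)\ge-\theta k+\sum_i\psi(x_i)-\frac\gamma2\mathbf x^TW\mathbf x\ge-\theta k-\gamma E(\mathbf y)+R. \tag{16}$$

Suppose that there is no $k$-clique. If $|\mathbf y|\le k$, then $E(\mathbf y)\le\binom k2-1$, and therefore

$$q(\mathbf x)\ge-\theta k-\gamma\binom k2+\frac34\gamma. \tag{17}$$

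Now suppose $|\mathbf y|>k$. Whenever $y_i=1$, we have $|x_i|^p\ge1-|d_i|$. Feasibility thus forces $\|\mathbf d\|_1\ge1$, and so $\|\mathbf d\|_2\ge n^{-1/2}$. It follows that $R\ge\gamma n(n-1)\ge\gamma E(\mathbf y)$. By (16), $q(\mathbf x)\ge-\theta k$, and (17) holds again.

The two answers are separated by $3\gamma/4$, which exceeds $2/(50n^3)$.

*(b)* Take $\mathbf b=(\nu+\gamma)\mathbf 1$. The objective is

$$\sum_i\psi(x_i)+\gamma\Big(\tfrac12\mathbf x^TW\mathbf x-\mathbf 1^T\mathbf x\Big).$$

By (15) with $\mathbf a=W\mathbf y-\mathbf 1$, this is at least $\gamma(E(\mathbf y)-|\mathbf y|)-\gamma/4$.

Let $\kappa$ be the size of a largest independent set. Removing one endpoint of each spanned edge shows that $|\mathbf y|-E(\mathbf y)\le\kappa$. The indicator of a largest independent set has value $-\gamma\kappa$. Hence the optimum lies in $[-\gamma\kappa-\gamma/4,\,-\gamma\kappa]$. An estimate within $1/(50n^3)$ determines $\kappa$, which is NP-hard to compute [11]. □

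For the very same $Q$ and $\mathbf b$ as in part (a), Corollary 3.1 solves the penalty formulation for every rational $\theta\ge0$. Thus the greater generality of projection noted in [9] becomes, under attractive coupling, a difference in computational complexity, unless $\mathrm P=\mathrm{NP}$.

## 5. Conclusion

We have shown that $L_p$ regularization of an attractive quadratic can be globally minimized over a box in time polynomial in the input size and the number of digits of accuracy. Rational piecewise quadratic penalties can be handled exactly. The corresponding $L_p$ ball constraint is strongly NP-hard.

The polynomial has high degree, and we make no claim of practical speed. For $L_p$, the guarantee concerns the objective value, so it does not distinguish between distant minimizers whose values differ by less than $\varepsilon$. The method does not cover $L_p$ penalties on differences of variables. It also does not cover penalties such as $\log(1+t^2)$, whose second derivative is not piecewise concave. Whether Theorem 2.1 extends to all piecewise polynomial penalties remains a natural question.
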